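\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\f{\mathbf{f}}
\def\s{\mathbf{s}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sequential Learning of Principal Curves:\\ Bounded Regret in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal curve of length $L$ minimizes the sum of squared distances to the data among all curves of length at most $L$. Existing procedures either search an exponentially large set or settle for a local optimum. We show that, in any fixed dimension $d$, a small allowance of extra length removes this obstacle. For every $\eps>0$ we give a polynomial-time forecaster whose polygonal lines have length at most $(1+\eps)L$ and whose regret against all curves of length at most $L$ does not grow with the horizon $T$. The regret is of order $L^{(d-2)/(d-1)}$, which is optimal. In the batch setting, we compute in polynomial time a line of length at most $(1+\eps)L$ that fits the data at least as well as the global optimum of length $L$. Some allowance is needed unless $\mathrm{NP}=\mathrm{RP}$. Under the randomized exponential time hypothesis, the smallest allowance compatible with polynomial time is $(\ln T)^{-\Theta(1)}$. The main tool is Jones's traveling salesman theorem.
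\end{abstract}

\section{Introduction}

The first principal component summarizes a cloud of points by a straight line. A principal curve does so by a curve, and can therefore follow a road, a geological fault or a pen stroke. The price is computational. The best line solves an eigenvalue problem, whereas the best curve solves a nonconvex problem in infinitely many variables. This paper is about solving that problem globally and in polynomial time, both for a data stream and for a fixed sample.

\subsection{Earlier works on principal curves}

\citet{HS} defined principal curves through self-consistency. We use the variational definition of \citet{KKLZ}. Write
\[
\Delta(\f,x)=\inf_s\|\f(s)-x\|^2,
\]
and let $\F_L$ be the class of all curves of length at most $L$. A principal curve of a random vector $X$ minimizes $\E\Delta(\f,X)$ over $\F_L$. From $n$ observations, empirical minimization over polygonal lines achieves excess risk $\mathcal O(n^{-1/3})$ \citep{KKLZ}, and \citet{BF} select the length and the number of segments by penalization. The structure of minimizers is studied by \citet{DF} and, for connected sets in place of curves, by \citet{OKK}.

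These results concern global minimizers. The algorithms in use, such as those of \citet{KKLZ} and \citet{KS}, are descent methods with no global guarantee. The survey of \citet{GZ} records that attempts to compute globally optimal curves of given length had failed.

\citet{GL} introduced the sequential problem. A forecaster chooses a curve $\hat\f_t$, then sees $x_t$ and pays $\Delta(\hat\f_t,x_t)$. They compete with the finite class $\F_p\subset\F_L$ of lattice lines with at most $p$ segments, and obtain regret of order $\sqrt{pT}$ by following a perturbed leader. Each round scans $\F_p$, whose size is exponential in $p$. Their locally greedy variant has a bound of order $|\F_p|^{1/2}T^{3/4}$, for a tuning that still scans $\F_p$ in most rounds. For the related problem of online $k$-means, \citet{CGKR} give a hardness reduction and a faster algorithm. That algorithm loses a factor $1+\eps$ on the optimal loss and is exponential in $k$.

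On the algorithmic side, the closest results are the approximation schemes for Euclidean tours \citep{Arora,Mitchell} and for $k$-medians \citep{ARR}, and the scheme of \citet{RSW} for the length of a tour plus the weighted distances of unvisited points to visited ones. These schemes also lose a factor $1+\eps$ on their objective. General conversions to the online setting \citep{KKL} retain such a factor. A factor $1+\eps$ on the loss permits regret linear in $T$.

\subsection{Motivation}

The question left by \citet{GL} is whether a forecaster can run in polynomial time and also be provably as good as the best curve. As stated, the answer is negative, since deciding whether the optimal loss vanishes is a traveling salesman problem. However, $L$ is a regularization parameter, and exceeding it by one percent is usually harmless. We prove that such an allowance changes the answer. In fixed dimension, and with lines of length at most $(1+\eps)L$:
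\begin{itemize}
\item the regret against the whole of $\F_L$ is bounded independently of $T$, with leading constant one and the optimal dependence on $L$ (Theorems~\ref{thm:regret} and~\ref{thm:lower});
\item this regret is achieved in time polynomial in $L$ and $T$, with an exponent that does not depend on $\eps$ (Theorem~\ref{thm:time});
\item in the batch setting, the globally optimal loss is matched with no error at all, in deterministic polynomial time (Theorem~\ref{thm:batch}).
\end{itemize}
Theorem~\ref{thm:hard} shows that the allowance cannot be removed. To our knowledge, no polynomial-time algorithm with either of these global guarantees was known.
\medskip

The method is as follows. We split the squared distance into about $\ln T$ layers, one for each scale, and optimize by dynamic programming over a tree of boxes. The errors made along the way are repaid by spending extra length. Since all scales share the allowance, each can tolerate on average a relative error of only about $\eps/\ln T$. At the same time, a state of the dynamic program may hold only $\mathcal O(\ln T)$ bits, too few to tabulate a distance function on a grid of that precision. The theorem of \citet{Jones} and \citet{Oki} resolves this conflict. It says that a curve of finite length is nearly straight at most places and scales. We deduce that $(\ln T)^{0.7}$ points per box describe the distance function accurately enough, and that the boxes can be placed so that few of them need to exchange information. Finally, the layer at scale $r$ has height of order $r^2$, and a curve affects it in about $L/r$ places. Learning this layer costs about $Lr$, which is summable over the scales.

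Several ingredients are borrowed. Shifted dissections, patching and the connectivity table come from \citet{Arora}, and our rerouting of edges through a hierarchy is close to \citet{BGK}. The forecaster follows a perturbed leader, as in \citet{KV} and \citet{GL}, with one learning rate per scale, as in the chaining forecaster of \citet{GG}. That extra length yields a first-order gain is known for the average-distance problem \citep[see][]{OKK}, and the device of attaching small crosses to a curve comes from that literature.
\medskip

Section~\ref{sec:notation} defines the forecaster. Section~\ref{sec:regret} states the regret bounds and Section~\ref{sec:impl} the computational results. The proofs are in Section~\ref{sec:proofs}.

\section{Notation}\label{sec:notation}

Fix $d\ge2$, $L\ge1$, $\eps\in(0,1]$ and a horizon $T$. The data $x_1,\dots,x_T$ form an arbitrary deterministic sequence in $\Omega=[0,1)^d$. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line. Set
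\[
r_j=4^{-j},\quad \lambda=6d,\quad \eta=\frac1{\lceil C_1\eps^{-2}\rceil},\quad
J=\big\lceil3\log_2(LT)+(2/\eps)^{C_2}\big\rceil,\quad h=\lceil0.6\log_2J\rceil,
\]
where $C_1$ and then $C_2$ are chosen large enough in terms of $d$. We write $\|x\|_+$ for the Euclidean norm rounded up to a multiple of $r_J$.

Let $j_0$ be the largest $j\ge1$ with $r_j^{1-d}+d\le\eps L/2$, or $j_0=0$ if there is none, and let $j_1=J-h$. Then $j_0\le j_1$, and
\begin{equation}\label{eq:scales}
r_{j_0}\le C(\eps L)^{-1/(d-1)},\qquad r_{j_1}\le2^{-J}.
\end{equation}
Sums over $j$ run from $j_0$ to $j_1$. For such $j$ put $m_j=(j-j_0+1)(j-j_0+2)$ and $\eta_j=\eta/m_j$, so that $\sum_j1/m_j\le1$.

\paragraph{Trees} The root of a \emph{tree} is the box $\Omega$, of level $0$. A box $W=\prod_i[a_i,b_i)$ of level $j<J$ is given an \emph{offset} $\xi\in r_J\Z\cap[0,r_{j+1})$. Its children, of level $j+1$, are obtained by cutting the $i$-th side at those points $a_i+\xi+nr_{j+1}$, $n=1,2,\dots$, which do not exceed $b_i-r_{j+1}$.

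By induction, a box $W$ of level $j$ has corners in $r_J\Z^d$, sides in $[r_j,2r_j)$ and at most $8^d$ children. Its \emph{size} is $r_W=r_j$. Its \emph{anchor} $a(W)$ is the coordinatewise smallest point of $W\cap r_j\Z^d$. The leaves are the cubes of the grid $r_J\Z^d$. We write $\T_W$ for the set formed by $W$ and its descendants.

\paragraph{Sketches} A \emph{sketch} $\s$ consists of a tree, a loopless multigraph $G$ whose vertices are some of the boxes, and a set $S_A$ of boxes for each box $A$. A couple $(A,B)$ with $B\in S_A$ is a \emph{link}. Links and edges of $G$ are both called \emph{ties}. A tie \emph{leaves} $W$ if exactly one of its ends is in $\T_W$. We impose three conditions.
\begin{enumerate}
\item[(S1)] $G$ is nonempty and connected, and has at most two vertices of odd degree. Its length, the sum of $\|a(A)-a(B)\|_+$ over its edges $AB$, is at most $(1+\eps/2)L$.
\item[(S2)] If $B\in S_A$, then $\T_B$ contains a vertex of $G$.
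\item[(S3)] At most $J^{0.9}$ ties leave any box $W$. If $W$ has level $i$, both ends of such a tie have level at most $i+2h$ and anchor within distance $4^{2h}r_i$ of $a(W)$.
\end{enumerate}
The set $\mathcal S$ of sketches is finite. An Euler trail of $G$ defines a polygonal line through the anchors of all its vertices. If $j_0\ge1$, we extend this line by a segment and a shortest path through $\Omega\cap r_{j_0}\Z^d$, which adds at most $d+r_{j_0}^{1-d}$ to its length. The resulting line $\f_\s$ has length at most $(1+\eps)L$. It passes within $\sqrt d\,r_{j_0}$ of every point of $\Omega$.

\paragraph{Layers} The $j$-th layer of the squared distance is the nondecreasing function
\[
\psi_j(D)=\min(D,4\lambda r_j)^2-\min(D,\lambda r_j)^2\in[0,15\lambda^2r_j^2].
\]
For $j_0\le j\le j_1$, partition $\Omega$ into half-open cubes of side $\eta_jr_j$, the \emph{cells} of level $j$. Let $z_j(x)$ be the cell containing $x$. Given a sketch $\s$ and a cell $z$ of level $j$ with lowest corner $c_z$, let $A$ be the box of level $j$ containing $c_z$, and define
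\[
\rho_z(\s)=d\eta_jr_j+\min_{B\in S_A}\big\{\|c_z-a(B)\|_++2dr_B\big\},\qquad
u_z(\s)=\psi_j(\rho_z(\s)),\qquad v_z(\s)=\frac{u_z(\s)}{1-\eta_j},
\]
with $\min\emptyset=\infty$. By (S2), every point of $z$ is within $\rho_z(\s)$ of $\f_\s$. The layers telescope, so
\begin{equation}\label{eq:surrogate}
\Delta(\f_\s,x)\le\sum_ju_{z_j(x)}(\s)+\lambda^2r_{j_1}^2,\qquad x\in\Omega.
\end{equation}
Algorithm~\ref{algo} follows a perturbed leader for this upper bound.

\begin{algorithm}[ht]
\caption{Following the perturbed sketch}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input parameters}: $L$, $\eps$, $T$
\State \textbf{Initialization}: for each cell $z$, of level $j$ say, draw independently $\zeta_z\in\{0,m_j,2m_j,\dots\}$ with $\mathbb P(\zeta_z\ge nm_j)=(1-\eta_j)^n$, and set $N_z=0$
\For{$t=1,\dots,T$}
\State Compute $\hat\s_t=\argmin_{\s\in\mathcal S}\sum_z(N_z-\zeta_z)v_z(\s)$, choosing among minimizers by a fixed rule that depends only on $N-\zeta$
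\State Output $\hat\f_t=\f_{\hat\s_t}$
\State Receive $x_t$ and add one to $N_{z_j(x_t)}$ for every $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret bounds for sequential learning of principal curves}\label{sec:regret}

\begin{theo}\label{thm:regret}
The polygonal lines produced by Algorithm~\ref{algo} always have length at most $(1+\eps)L$. For every sequence $x_1,\dots,x_T$ in $\Omega$,
\[
\sum_{t=1}^T\E\big[\Delta(\hat\f_t,x_t)\big]\le\inf_{\f\in\F_L}\sum_{t=1}^T\Delta(\f,x_t)+C\,\eps^{-2d-3}\,L^{\frac{d-2}{d-1}}.
\]
\end{theo}

The comparator is not restricted to a lattice or to a number of segments. The remainder does not depend on $T$, and in the plane it does not depend on $L$ either. If $T$ is unknown, restarting on epochs of lengths $2^{2^i}$ multiplies the remainder by $\mathcal O(\ln\ln T)$. We do not claim that the power of $\eps$ is sharp. The power of $L$ is sharp, even for forecasters with unlimited computing time.

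\begin{theo}\label{thm:lower}
Let $T\ge L^{d/(d-1)}$. For every randomized forecaster whose curves have length at most $2L$, there is a sequence in $\Omega$ on which its expected regret against $\F_L$ is at least $cL^{(d-2)/(d-1)}$.
\end{theo}

Theorem~\ref{thm:regret} also gives a rate $1/n$ in the statistical setting of \citet{KKLZ}, for an estimator that may use the allowance.

\begin{coro}
Run Algorithm~\ref{algo} on $T=n$ independent copies of a random vector $X\in\Omega$. Let $\hat\f=\hat\f_\tau$, where $\tau$ is independent and uniform on $\{1,\dots,n\}$. Then
\[
\E\Delta(\hat\f,X)\le\inf_{\f\in\F_L}\E\Delta(\f,X)+C\eps^{-2d-3}L^{\frac{d-2}{d-1}}\,n^{-1}.
\]
\end{coro}
\begin{proof}
The line $\hat\f_t$ is independent of the $t$-th observation. Take expectations in Theorem~\ref{thm:regret} and divide by $n$.
\end{proof}

\section{Implementation}\label{sec:impl}

The set $\mathcal S$ is far too large to enumerate. Condition (S3), however, limits the information that crosses the boundary of a box to $\mathcal O(J)$ bits, so the exact minimizer can be found by dynamic programming. We take the inputs to be rational and omit polynomial factors in their bit length.

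\begin{theo}\label{thm:time}
Algorithm~\ref{algo} can be implemented in expected time $\exp\big((2/\eps)^C\big)(LT)^C$.
\end{theo}

A single call to the same dynamic program solves the batch problem.

\begin{theo}\label{thm:batch}
Given $x_1,\dots,x_n\in\Omega$, a deterministic algorithm computes in time $\exp\big((2/\eps)^C\big)(Ln)^C$ a polygonal line $\hat\f$ with at most $n$ vertices and length at most $(1+\eps)L$ such that
\[
\sum_{i=1}^n\Delta(\hat\f,x_i)\le\inf_{\f\in\F_L}\sum_{i=1}^n\Delta(\f,x_i).
\]
\end{theo}

By Theorems~\ref{thm:regret} and~\ref{thm:time}, the allowance may even tend to zero. For $\eps=(\ln T)^{-c}$ with $c$ small, the time remains polynomial and the regret is polylogarithmic in $T$. This is optimal up to the value of $c$.

\begin{theo}\label{thm:hard}
Let $d=2$ and $L=1$. Suppose that a randomized forecaster runs in expected time polynomial in $T$, outputs polygonal lines with rational vertices and length at most $1+\eps_T$, and has expected regret $\mathcal O(T^{1-\alpha})$ against $\F_1$ for some $\alpha>0$.
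\begin{enumerate}
\item[(i)] If $\eps_T=\mathcal O(T^{-\beta})$ for some $\beta>0$, in particular if $\eps_T=0$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(ii)] There is an absolute constant $\beta_0$ such that, if $\eps_T=\mathcal O((\ln T)^{-\beta_0})$, then 3-SAT on $n$ variables can be solved in randomized time $2^{o(n)}$.
\end{enumerate}
\end{theo}

These results determine what is possible in polynomial time, but they do not provide a practical method. The constants are large and grow quickly with $d$, and we report no experiments. The lines of Algorithm~\ref{algo} may also retrace themselves, and their number of segments is bounded only by a polynomial in $LT$.

\section{Proofs}\label{sec:proofs}

We first show that one can optimize over sketches (Lemma~\ref{lem:dp}) and learn the best sketch (Lemma~\ref{lem:ftpl}). The main step is then to show that some sketch is as good as any given curve (Lemmas~\ref{lem:spare} to~\ref{lem:structure}). The theorems are proved at the end.

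\begin{lem}\label{lem:dp}
Given integers $(\theta_z)$, a minimizer of $\sum_z\theta_zv_z(\s)$ over $\mathcal S$ can be computed deterministically in time $2^{CJ}$ times a polynomial in their bit length.
\end{lem}

\begin{proof}
The \emph{name} of a box is its level together with its anchor. Distinct boxes of a tree have distinct names. If $W$ has level $i$, the box named $(j,p)$ lies in $\T_W$ exactly when $j\ge i$ and $p\in W$, and we call such a name \emph{inside} $W$. Over all trees there are at most $2^{CJ}$ possible boxes.

A \emph{partial sketch} at $W$ consists of a subtree $\T_W$, a choice of vertices in it, and all ties with at least one end in it. An end that is not inside $W$ is given by name only. We require (S2) for $B\in\T_W$ and (S3) for the boxes of $\T_W$. We also require that at most two vertices have odd degree, leaving edges included, and that the inner edges have length at most $(1+\eps/2)L$. Finally, either every component of the inner graph is incident to a leaving edge, or the inner graph is connected and no edge leaves. These requirements pass to the restrictions to the children of $W$. The sketches are the partial sketches at the root that have a vertex and no leaving tie.

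The \emph{cost} of a partial sketch is the sum of $\theta_zv_z$ over the cells of level at least $i$ with $c_z\in W$. It is well defined because $v_z$ depends only on the names in the relevant set $S_A$. The \emph{signature} of a partial sketch records:
\begin{itemize}
\item the multiset of leaving ties, by the names of their ends;
\item the partition of the leaving edges according to inner components;
\item whether there is a vertex, and the number of vertices of odd degree;
\item the length of the inner edges, which is a multiple of $r_J$.
\end{itemize}
By (S3), at most $(J+1)(C4^{4h})^d\le J^C$ names can occur in the leaving ties. The number of signatures is therefore at most $J^{CJ^{0.9}}\cdot CL4^J\le2^{CJ}$.

A partial sketch at $W$ is determined by its restrictions to the children and by four local choices: the offset, whether $W$ is a vertex, whether $W\in S_W$, and the ties joining $W$ to names not inside $W$. Indeed, a tie between $W$ and a strict descendant leaves a child and is listed there. The restrictions fit together when every tie that leaves a child towards a name inside $W$ either ends at $W$, or is listed with the same multiplicity by the appropriate sibling. This condition, the requirements above, the new signature and the cost of the cells of level $i$ all depend only on the local choices and the signatures of the children.

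It is thus enough to store one cheapest partial sketch for each possible box and each signature, working upwards from level $J$. A box has at most $8^d$ children, so there are at most $2^{CJ}$ combinations to examine.
\end{proof}

Write $V(\s)=\sum_{t=1}^T\sum_jv_{z_j(x_t)}(\s)$.

\begin{lem}\label{lem:ftpl}
For every sketch $\s$,
\[
\sum_{t=1}^T\sum_j\E\big[u_{z_j(x_t)}(\hat\s_t)\big]\le V(\s)+C\eta^{-d-1}Lr_{j_0}.
\]
\end{lem}

\begin{proof}
The function $\Phi(N)=\E\min_{\s'}\langle N-\zeta,v(\s')\rangle$ is concave. For an integer vector $N$, let $\bar v(N)$ be the expectation of $v$ at the selected minimizer. Let $z$ be a cell of level $j$, let $e_z$ be the corresponding basis vector, and put $N'=N+m_je_z$. Using the minimizer for $N'$ as a candidate for $N$ gives $\Phi(N')\ge\Phi(N)+m_j\bar v_z(N')$. Conditionally on $\zeta_z\ge m_j$, the vector $N'-\zeta$ has the unconditional law of $N-\zeta$. As $v\ge0$, this gives $\bar v_z(N')\ge(1-\eta_j)\bar v_z(N)$, and so
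\[
\Phi(N+m_je_z)\ge\Phi(N)+m_j(1-\eta_j)\bar v_z(N).
\]
Let $N^t$ be the vector of counts after round $t$. It is a convex combination of the vectors $N^{t-1}+m_je_{z_j(x_t)}$, with weights $1/m_j$, and of $N^{t-1}$. By concavity,
\[
\Phi(N^t)-\Phi(N^{t-1})\ge\sum_j(1-\eta_j)\bar v_{z_j(x_t)}(N^{t-1})=\sum_j\E\big[u_{z_j(x_t)}(\hat\s_t)\big].
\]
We sum over $t$. With $v_z^{\max}=15\lambda^2r_j^2/(1-\eta_j)$ for $z$ of level $j$,
\[
\Phi(N^T)-\Phi(0)\le V(\s)+\sum_z\E[\zeta_z]\,\big(v_z^{\max}-v_z(\s)\big).
\]
A cell of level $j$ contributes to the last sum only if it lies within $4\lambda r_j$ of $\f_\s$. That neighbourhood has volume at most $CLr_j^{d-1}$, so it contains at most $CLr_j^{-1}\eta_j^{-d}$ cells. Since $\E\zeta_z\le m_j/\eta_j$, the sum is at most $CL\eta^{-d-1}\sum_jm_j^{d+2}r_j\le CL\eta^{-d-1}r_{j_0}$.
\end{proof}

We now fix the data and a curve $\f\in\F_L$, and construct a sketch that competes with $\f$. The construction is used only in the analysis. Projection on $\overline\Omega$ increases neither lengths nor distances to the data, so we may assume that $\f$ lies in $\overline\Omega$.

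We write $X\lesssim Y$ for $X\le(2/\eps)^CY$. Until the end of the proof of Lemma~\ref{lem:structure}, the constants $C,c$ do not depend on $C_1$ or $C_2$. The phrase ``as $J$ is large'' refers to an inequality that follows from $J\ge(2/\eps)^{C_2}$ when $C_2$ is large enough. Put
\[
\kappa=65\lambda^2/\eps,\qquad \Psi(D)=\sum_j\frac{r_j^2}{m_j}\one_{\{D\ge r_j\}}.
\]
The first step spends part of the allowance to create a margin, and discretizes the curve.

\begin{lem}\label{lem:spare}
There are points $y_0,\dots,y_n\in\Omega\cap r_J\Z^d$ with $\|y_i-y_{i-1}\|\le\kappa r_J$ and $\sum_i\|y_i-y_{i-1}\|_+\le(1+\eps/4)L$ such that, for $P=\{y_0,\dots,y_n\}$ and $D_t=\dist(x_t,P)$,
\[
\sum_{t=1}^T\big(D_t^2+c\eps^2\Psi(D_t)\big)\le\sum_{t=1}^T\Delta(\f,x_t)+CT2^{-J}.
\]
\end{lem}

\begin{proof}
Cut $\f$ into $m=\lceil128d^2/\eps\rceil$ arcs of equal length. Given a level $j$ and an arc, put $\sigma=r_j/m$. Mark at most $L/(m\sigma)+1$ points of the arc so that each of its points is within $\sigma$ of a mark. At each mark attach $2d$ spikes of length $2\sqrt d\,\sigma$, one in each signed coordinate direction, traversed back and forth. This adds at most $8d^{3/2}(L/m+\sigma)\le\eps L/8$ to the length.

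Suppose that $x$ is at distance $D\ge r_j/2$ from $\f$ and has a nearest point $y$ on this arc. Some signed coordinate direction has inner product at least $D/\sqrt d$ with $x-y$. Hence some tip $y'$ satisfies $\|y'-y\|\le3\sqrt d\,\sigma$ and $\langle x-y,y'-y\rangle\ge D\sigma$, and
\[
\|x-y'\|^2\le D^2-2D\sigma+9d\sigma^2\le D^2-r_j^2/(2m).
\]
Choose each couple (level $j$, arc) with probability $1/(mm_j)$, and do nothing with the remaining probability. Writing $D^0_t=\dist(x_t,\f)$, we see that some outcome $\f'$ satisfies
\[
\sum_t\Delta(\f',x_t)\le\sum_t\Big(\Delta(\f,x_t)-\frac{\Psi(2D_t^0)}{2m^2}\Big).
\]
Project $\f'$ on $\overline\Omega$ and sample it at arclength steps $\kappa r_J/2$, endpoints included. Replace each sample by the anchor of a leaf whose closure contains it. There are at most $4L/(\kappa r_J)+1$ steps. Moving the samples and rounding the norm add at most $3dr_J$ to each step, hence at most $\eps L/8$ in total. Moreover
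\[
D_t\le\dist(x_t,\f')+\kappa r_J\le D_t^0+\kappa r_J,
\]
and $\kappa r_J\le r_{j_1}/2$ as $J$ is large. Thus $D_t^2\le\Delta(\f',x_t)+C2^{-J}$ and $\Psi(D_t)\le\Psi(2D^0_t)$.
\end{proof}

The set $P$ is fixed from now on. It lies on a curve of length at most $2L$, so it meets at most $CL/r$ dyadic cubes of any side $r\le1$.

Let $E\subset\R^d$ be bounded, and let $Q$ be a dyadic cube with side $\ell(Q)$ and concentric triple $3Q$. Let $\omega_E(Q)$ be the smallest $\omega\ge0$ such that $E\cap3Q$ lies within distance $\omega$ of some straight line, and put $b_E(Q)=\omega_E(Q)^2/\ell(Q)$. We use the following theorem of \citet{Jones} and \citet{Oki}.
\begin{quote}\itshape
The infimum of the lengths of the curves containing $E$ lies between $c$ and $C$ times $\diam E+\sum_Qb_E(Q)$, where the sum is over all dyadic cubes.
\end{quote}
For a box $W$, let $W^*$ be the closed ball with centre $a(W)$ and radius $\kappa r_W$. Then $W\subset W^*$, and $A^*\subset W^*$ for $A\in\T_W$. The anchors of level $j$ are distinct points of $r_j\Z^d$. Hence a set of diameter $\lesssim r_j$ meets $W^*$ for $\lesssim1$ boxes $W$ of level $j$, a fact we call \emph{bounded overlap}. For $k\ge0$ define
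\[
\Sigma_k(W)=\sum\Big\{b_P(Q):\ 3Q\cap W^*\ne\emptyset,\ \ \frac{4^{-k}r_W}{3d}\le\ell(Q)\le r_W\Big\}.
\]

\begin{lem}\label{lem:jones}
(i) In every tree, $\sum_W\Sigma_k(W)\lesssim(k+1)L$.

(ii) For dyadic $r\in[4^{-k}r_W,r_W]$, the set $P\cap W^*$ meets $\lesssim(r_W+\Sigma_k(W))/r$ dyadic cubes of side $r$.
\end{lem}

\begin{proof}
(i) A given cube $Q$ is counted at no more than $k+C$ levels, and by $\lesssim1$ boxes at each. The theorem gives $\sum_Qb_P(Q)\le CL$.

(ii) Let $E$ be a maximal $r$-separated subset of $P\cap W^*$. The number of cubes in question is at most $C|E|$. A curve containing $E$ has length at least $(|E|-1)r$, so
\[
(|E|-1)r\le C\diam E+C\sum_Qb_E(Q).
\]
If $\ell(Q)<r/(3d)$, then $3Q$ contains at most one point of $E$, and $b_E(Q)=0$. The cubes with $\ell(Q)>r_W$ contribute $\lesssim r_W$, because $\omega_E(Q)\le\diam E\lesssim r_W$ and each generation has $\lesssim1$ nonzero terms. The remaining cubes contribute at most $\Sigma_k(W)$, because $b_E\le b_P$.
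\end{proof}

A \emph{pair} consists of two distinct boxes $A,B$ of the same level with $P\cap A^*\cap B^*\ne\emptyset$. Its \emph{size} is $r_A$. Its \emph{owner} is the lowest common ancestor $W$ of $A$ and $B$, and its \emph{depth} is the integer $k\ge1$ with $r_A=4^{-k}r_W$. If $k\ge2$, the parents of $A$ and $B$ form a pair with the same owner and depth $k-1$.

Let $\nu_k(W)$ be $4^{-k}$ times the number of dyadic cubes of side $4^{-k}r_W$ that meet $P\cap W^*$. The depth $k$ is \emph{allowed} for $W$ if
\[
k\le h\quad\text{and}\quad\nu_k(W)\le J^{0.1},
\]
and \emph{forbidden} otherwise. A pair is allowed or forbidden according to the status of its depth for its owner. Trivially $\nu_k(W)\lesssim4^{kd}$, so depth $1$ is always allowed, as $J$ is large.

\begin{lem}\label{lem:tree}
There is a tree in which each box owns $\lesssim hJ^{0.1}$ allowed pairs and the forbidden pairs have total size $\lesssim J^{-1/(20d)}L$.
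\end{lem}

\begin{proof}
We choose the offsets from the root downwards. Let $W$ have level $j$, and let $1\le k\le J-j$. Among the cubes counted in $\nu_k(W)$, let $X_k$ be the number that are within $\kappa r_{j+k}$ of a hyperplane along which $W$ is cut.

Consider a pair $A,B$ with owner $W$ and depth $k$, and a point $y\in P\cap A^*\cap B^*$. The segment $[a(A),a(B)]$ meets a cutting hyperplane and stays within $\kappa r_{j+k}$ of $y$. The cube containing $y$ is therefore counted in $X_k$. By bounded overlap, $W$ owns $\lesssim X_k$ pairs of depth $k$, whatever the later offsets are.

For a uniformly random offset, a given point of $r_J\Z$ is a cut point in a given coordinate with probability at most $r_J/r_{j+1}$. So each cube is counted in $X_k$ with probability $\lesssim4^{-k}$, and $\E X_k\lesssim\nu_k(W)$. By Markov's inequality, some offset satisfies both
\[
\sum_{k\text{ allowed}}X_k\lesssim hJ^{0.1}\qquad\text{and}\qquad
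\sum_{k\text{ forbidden}}4^{-k}X_k\lesssim\sum_{k\text{ forbidden}}4^{-k}\nu_k(W).
\]
We choose this offset. It remains to bound $\sum_W\sum_{k\text{ forbidden}}4^{-k}r_W\nu_k(W)$.

For fixed $k$, bounded overlap shows that the sum of $r_W\nu_k(W)$ over the boxes of one level is $\lesssim L$. The terms with $k>h$ thus contribute $\lesssim J4^{-h}L\le J^{-0.2}L$.

In the other terms, $\nu_k(W)>J^{0.1}$. Lemma~\ref{lem:jones}(ii) gives $\nu_k(W)\lesssim1+\Sigma_k(W)/r_W$. As $J$ is large, it follows that $r_W\nu_k(W)\lesssim\Sigma_k(W)$. Also $J^{0.1}\lesssim4^{kd}$, so $2^{-k}\lesssim J^{-1/(20d)}$. By Lemma~\ref{lem:jones}(i), these terms contribute
\[
\lesssim J^{-1/(20d)}\sum_k2^{-k}(k+1)L\lesssim J^{-1/(20d)}L.\qedhere
\]
\end{proof}

We fix this tree, and call a box $A$ \emph{active} if $P\cap A^*\ne\emptyset$. The next lemma describes the distance to $P$ near an active box by means of few points.

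\begin{lem}\label{lem:sites}
For every active box $A$ there are a set $Y_A\subset P\cap A^*$ with $|Y_A|\le J^{0.7}$ and a number $\gamma_A$ with $4^{-h}\le\gamma_A\lesssim J^{-0.7/d}$ such that
\begin{equation}\label{eq:sites}
\dist(x,Y_A)^2\le\|x-y\|^2+C\gamma_Ar_A^2\qquad\text{whenever }y\in P\cap A^*\text{ and }\|x-y\|\le4\lambda r_A.
\end{equation}
Moreover, $\sum_{A\text{ active}}\gamma_Ar_A\lesssim J^{-0.05}L$.
\end{lem}

\begin{proof}
Write $r=r_A$ and let $0\le k\le h$. Start from the dyadic cubes of side $2^{-k}r$ that meet $P\cap A^*$. As long as a current cube $Q$ has $\omega_P(Q)>4^{-k}r$, replace it by those of its dyadic children that meet $P\cap A^*$.

Since $\omega_P(Q)\le3d\,\ell(Q)$, a replaced cube has side at least $4^{-k}r/(3d)$. It is therefore counted in $\Sigma_k(A)$, to which it contributes at least $(4^{-k}r)^2/(2^{-k}r)=8^{-k}r$. Lemma~\ref{lem:jones}(ii) bounds the number of initial cubes. The final cubes are disjoint and have side at least $4^{-k}r/(6d)$. Hence their number is
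\begin{equation}\label{eq:count}
\lesssim\min\big\{2^k+8^k\Sigma_k(A)/r,\ 4^{kd}\big\}.
\end{equation}
In a final cube $Q$, the set $P\cap A^*\cap Q$ lies within $4^{-k}r$ of a line. Keep two points $y',y''$ of this set whose projections on the line are extreme. Let $Y^k$ be the set of all points kept.

Let $y\in P\cap A^*\cap Q$. Some point $\bar y=(1-s)y'+sy''$ with $s\in[0,1]$ has the same projection as $y$, so that $\|y-\bar y\|\le2\cdot4^{-k}r$. We also have $\|y'-y''\|^2\le d4^{-k}r^2$ and
\[
(1-s)\|x-y'\|^2+s\|x-y''\|^2=\|x-\bar y\|^2+s(1-s)\|y'-y''\|^2.
\]
Thus \eqref{eq:sites} holds for $Y^k$, with $4^{-k}$ in place of $\gamma_A$.

Let $k_A$ be the largest $k\le h$ with $|Y^k|\le J^{0.7}$. It exists because $|Y^0|\lesssim1$. Put $Y_A=Y^{k_A}$ and $\gamma_A=4^{-k_A}$. If $k_A=h$, then $\gamma_A\le J^{-1.2}$. The active boxes of one level have total size $\lesssim L$, so the boxes with $k_A=h$ contribute $\lesssim J^{-0.2}L$ to $\sum\gamma_Ar_A$.

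If $k_A<h$, apply \eqref{eq:count} with $k=k_A+1$. The second bound gives $\gamma_A\lesssim J^{-0.7/d}$. In the first bound $2^k\le2J^{0.6}$, so $J^{0.7}\lesssim8^k\Sigma_k(A)/r$, as $J$ is large. Equivalently, $\gamma_Ar_A\lesssim J^{-0.7}2^k\Sigma_k(A)$. By Lemma~\ref{lem:jones}(i), these boxes contribute
\[
\lesssim J^{-0.7}\sum_{k\le h}2^k(k+1)L\lesssim hJ^{-0.1}L\lesssim J^{-0.05}L.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:structure}
There is a sketch $\s$ with $V(\s)\le\sum_{t=1}^T\Delta(\f,x_t)+CT2^{-J}$.
\end{lem}

\begin{proof}
We use the tree of Lemma~\ref{lem:tree}. Some active boxes will be \emph{pinned}, which means that they are made vertices of $G$ and given $S_A=\{A\}$. If $A$ is active and not pinned, and has level $j\in[j_0,j_1]$, let $S_A$ consist of the boxes of level $j+h$ that contain a point of $Y_A$. For all other boxes let $S_A=\emptyset$.

\medskip\noindent\textbf{Step 1: the error in one layer.}
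Let $A_{t,j}$ be the box of level $j$ that contains the lowest corner of $z=z_j(x_t)$, and write $u_{t,j}=u_z(\s)$. Since $\|x_t-a(A_{t,j})\|\le3dr_j$ and $\kappa\ge64\lambda^2+3d$,
\begin{equation}\label{eq:active}
D_t\le64\lambda^2r_j\quad\Longrightarrow\quad\text{every point of $P$ nearest to $x_t$ lies in }A_{t,j}^*.
\end{equation}
Call $(t,j)$ \emph{critical} if $r_j\le D_t\le4\lambda r_j$. We claim that there is a constant $C_\star$, depending only on $d$, such that for any choice of pinned boxes
\begin{equation}\label{eq:layer}
u_{t,j}\le
\begin{cases}
0&\text{if $A_{t,j}$ is pinned},\\
\psi_j(D_t)+C_\star(\gamma_{A_{t,j}}+\eta_j)r_j^2&\text{if $(t,j)$ is critical},\\
\psi_j(D_t)&\text{if $(t,j)$ is not critical}.
\end{cases}
\end{equation}
If $A=A_{t,j}$ is pinned, then $\rho_z\le6dr_j=\lambda r_j$, so $u_{t,j}=0$. Assume that $A$ is not pinned. If $D_t>4\lambda r_j$, then $\psi_j(D_t)$ is the maximum of $\psi_j$, and there is nothing to prove. Otherwise $A$ is active by \eqref{eq:active}, and $\rho_z\le\dist(x_t,Y_A)+C(\eta_j+4^{-h})r_j$. By \eqref{eq:sites},
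\[
\rho_z^2\le D_t^2+C_\star(\gamma_A+\eta_j)r_j^2.
\]
This settles the critical case, since $\psi_j(D)$ is nondecreasing and $1$-Lipschitz as a function of $D^2$. If $D_t<r_j$, the right-hand side is at most $\lambda^2r_j^2$ for $C_1$ and $J$ large, so $u_{t,j}=0$. This proves \eqref{eq:layer}.

\medskip\noindent\textbf{Step 2: repaying the errors.}
We pin every box that belongs to a forbidden pair. We pin some further boxes in order to cancel the terms $\gamma_A$ in \eqref{eq:layer}. Let $q$ be the integer with $4\lambda\le4^q<16\lambda$. Call a level $j\ge j_0$ \emph{intermediate} if $r_j\le1/J$ and $j+q\le j_1$. For an active box $A$ of intermediate level $j$, put
\[
g_A=r_j^2\,\big|\{t:(t,j)\text{ is critical and }A_{t,j}=A\}\big|,\qquad p_A=18C_\star\gamma_A.
\]
As $J$ is large, $p_A\le1$. Select such boxes in decreasing order of $g_A/r_A$ until their total size reaches $\sum_Ap_Ar_A$. This is the greedy solution of a fractional knapsack problem, with the last item rounded up. The selected set $\mathcal B$ therefore satisfies
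\begin{equation}\label{eq:knapsack}
\sum_{A\in\mathcal B}g_A\ge\sum_Ap_Ag_A,\qquad\sum_{A\in\mathcal B}r_A\le\sum_Ap_Ar_A+\frac1J\lesssim J^{-0.05}L.
\end{equation}
For every $A\in\mathcal B$, of level $j$ say, and every $t$ counted in $g_A$, we pin $A_{t,j+q}$. This box is active by \eqref{eq:active}, and each $A$ gives rise to at most $C$ such boxes. Together with Lemma~\ref{lem:tree}, this shows that the pinned boxes have total size $\lesssim J^{-1/(20d)}L$.

For each of these $(t,j)$ we have $u_{t,j+q}=0$, whereas $\psi_{j+q}(D_t)=15\lambda^2r_{j+q}^2\ge r_j^2/18$. Compared with the last two lines of \eqref{eq:layer}, we thus save at least
\[
\frac1{18}\sum_{A\in\mathcal B}g_A\ge C_\star\sum_A\gamma_Ag_A.
\]
The right-hand side is the sum of all the terms $C_\star\gamma_{A_{t,j}}r_j^2$ at intermediate levels.

Consider the other levels. If $r_j>1/J$, then $m_j\le C\ln^2J$, so $\gamma_A\le\eta_j$ as $J$ is large. There are at most $q$ levels with $j+q>j_1$, and they have $r_j^2\le C2^{-J}$. Finally, $\sum_j\psi_j(D_t)\le D_t^2$, and
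\[
v_{z_j(x_t)}(\s)\le(1+2\eta_j)u_{t,j}\le u_{t,j}+30\lambda^2\eta_jr_j^2\one_{\{D_t\ge r_j\}}.
\]
Summing over $t$ and $j$, we obtain
\[
V(\s)\le\sum_{t=1}^T\big(D_t^2+C\eta\Psi(D_t)\big)+CT2^{-J}.
\]
For $C_1$ large, Lemma~\ref{lem:spare} now gives the announced bound. It remains to construct $G$ and to verify (S1)--(S3).

\medskip\noindent\textbf{Step 3: the graph.}
Start with the walk through the leaves anchored at $y_0,\dots,y_n$, omitting steps that do not move. Each of its edges joins a pair.

For each pinned box $A$, choose $y\in P\cap A^*$, and let $B$ be the box that contains $y$ and has the same level as $A$. If $B\ne A$, add the edge $AB$, which joins a pair. Add also the path in the tree from $B$ down to the leaf containing $y$. All these edges are added twice, at a cost $\lesssim r_A$ in length.

Next, as long as some edge joins a forbidden pair $A,B$, replace it by the path from $A$ to its parent, then to the parent of $B$, then to $B$. A forbidden pair has depth at least $2$, so the parents form a pair of smaller depth, and the process stops. Lastly, remove copies of edges two at a time until every multiplicity is one or two.

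These operations delete no vertex and preserve connectivity and the parity of every degree. Each edge created by a replacement is one of three edges associated with a forbidden pair. Its length is $\lesssim$ the size of that pair, and at most two copies of it remain. The length of $G$ is therefore at most
\[
(1+\eps/4)L+(2/\eps)^CJ^{-1/(20d)}L\le(1+\eps/2)L,
\]
as $J$ is large. This proves (S1). The pinned boxes and the leaves that meet $P$ are vertices, so (S2) holds. Every edge of $G$ joins either an allowed pair, or a box and its parent.

\medskip\noindent\textbf{Step 4: the ties leaving a box.}
Let $W$ have level $i$. Consider an allowed pair $A,B$ with $A\in\T_W$ and $B\notin\T_W$. The box of level $i$ that contains $B$ forms a pair with $W$, and that pair has the same owner. By bounded overlap, $W$ belongs to $\lesssim1$ pairs, so there are $\lesssim1$ possible owners. By Lemma~\ref{lem:tree}, $\lesssim hJ^{0.1}$ allowed pairs leave $W$. Their owners are strict ancestors of $W$, so their levels are less than $i+h$. Their anchors are at distance $\lesssim r_i$ from $a(W)$. The only other edges that leave $W$ are at most two copies of the edge to its parent.

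Now let $(A,B)$ be a link that leaves $W$, where $A$ has level $j$. Then $A$ is not pinned, and $B$ has level $j+h$ and contains a point of $Y_A$.

If $j\ge i$, then $A$ and the ancestor of $B$ of level $j$ form a pair that leaves $W$. This pair is allowed, because $A$ is not pinned. Since $|S_A|\le J^{0.7}$, there are $\lesssim hJ^{0.8}$ such links.

If $j<i$, then $B\in\T_W$. Hence $j\ge i-h$ and $A^*$ meets $W$. By bounded overlap there are $\lesssim h$ such boxes $A$, and so $\lesssim hJ^{0.7}$ such links.

Altogether $\lesssim hJ^{0.8}$ ties leave $W$. Their ends have level at most $i+2h$ and anchors at distance $\lesssim4^hr_i$ from $a(W)$. As $J$ is large, (S3) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The length bound holds for every line $\f_\s$. Given $\f\in\F_L$, apply Lemma~\ref{lem:ftpl} to the sketch of Lemma~\ref{lem:structure}. With \eqref{eq:surrogate}, this gives
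\[
\sum_{t=1}^T\E\big[\Delta(\hat\f_t,x_t)\big]\le\sum_{t=1}^T\Delta(\f,x_t)+CT2^{-J}+C\eta^{-d-1}Lr_{j_0}.
\]
We conclude from $T2^{-J}\le1$, $\eta^{-1}\le C\eps^{-2}$ and \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Any $n$ points of $\Omega$ lie on a curve of length at most $Cn^{1-1/d}$, where we may take $C\ge1$ \citep{Few}. With this constant, put $n=\max\{1,\lfloor(L/C)^{d/(d-1)}\rfloor\}$, so that $n\le T$. Draw $x_1,\dots,x_n$ independently and uniformly in $\Omega$, and repeat $x_1$ afterwards. Some curve of $\F_L$ then has zero loss.

For $r\le1$, the $r$-neighbourhood of a curve of length at most $2L$ has volume at most $CLr^{d-1}$. This is at most $1/2$ for $r=cL^{-1/(d-1)}$. Each of the first $n$ rounds therefore costs the forecaster at least $r^2/2$ in expectation. Hence some realization of the sequence forces an expected regret of at least $nr^2/2\ge cL^{(d-2)/(d-1)}$.
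\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
There are at most $2^{CJ}$ cells. Each $\zeta_z$ is drawn by repeated trials of success probability $\eta_j$, in expected time polynomial in $J$. Each round requires one call to Lemma~\ref{lem:dp} and one Euler trail. Finally, $2^{CJ}\le\exp((2/\eps)^{C'})(LT)^{C'}$ for some $C'$ depending only on $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Use the construction of Section~\ref{sec:notation} with $T=n$ and with $\eps/2$ in place of $\eps$, and minimize $V$ by Lemma~\ref{lem:dp}. By \eqref{eq:surrogate} and Lemma~\ref{lem:structure}, this yields a line of length at most $(1+\eps/2)L$ whose total loss exceeds the infimum over $\F_L$ by at most $Cn2^{-J}$. For $C_2$ large, this excess is at most $\sigma^2$, where $\sigma=\eps/(8n)$.

Let $y_i$ be a point of this line nearest to $x_i$. If $\|x_i-y_i\|\le2\sigma$, put $y_i'=x_i$. Otherwise let $y_i'$ be a rational point of the segment $[y_i,x_i]$ whose distance from $y_i$ lies in $[\sigma,2\sigma]$. Join the $y_i'$ in the order in which the line first visits the $y_i$. The length is at most $(1+\eps/2)L+4\sigma n\le(1+\eps)L$. If $y_i'=x_i$ for all $i$, the loss is zero. Otherwise it has decreased by at least $\sigma^2$.
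\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use the standard passage from an online to an offline algorithm, as in \citet{CGKR} and \citet{GLWZ}. A grid graph is a finite subset of $\Z^2$ with edges between points at distance one. Deciding whether it has a Hamiltonian circuit is NP-complete \citep{IPS}. The same holds for Hamiltonian paths with free endpoints. Indeed, if $(0,0)$ is the leftmost vertex of the top row, a Hamiltonian circuit must use the edge from $(0,0)$ to $(1,0)$, and it suffices to add the vertices $(-1,1)$, $(0,1)$, $(1,1)$ and $(1,2)$.

Take a connected grid graph with $m$ vertices, not all collinear. After translation and scaling by $1/(m-1)$, it lies in $\Omega$. Put $\delta=1/(10m^2)$, and call a curve \emph{good} if it passes within $\delta$ of every vertex. For a rational polygonal line, this can be tested in polynomial time. Choose $T$ with $\eps_T\le1/(5m)$. Feed the forecaster $T$ independent uniform vertices, and accept if one of its outputs is good.

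If there is no Hamiltonian path, then in every ordering of the vertices two consecutive ones are at distance at least $\sqrt2/(m-1)$. A good curve then has length at least
\[
1+\frac{\sqrt2-1}{m-1}-2m\delta>1+\frac1{5m},
\]
so we never accept. If there is a Hamiltonian path, some curve of $\F_1$ has zero loss. A round whose output is not good has conditional expected loss at least $\delta^2/m$. The probability of rejecting is therefore $\mathcal O(m\delta^{-2}T^{-\alpha})$, which is at most $1/4$ once $T$ exceeds a polynomial in $m$. Stopping the simulation after four times its expected running time bound adds at most $1/4$ to this probability.

In case (i), $T$ can be taken polynomial in $m$, so $\mathrm{NP}=\mathrm{RP}$. In case (ii), $T=\exp(\mathcal O(m^{1/\beta_0}))$ suffices. An instance of 3-SAT on $n$ variables reduces to a grid graph with $m=\mathcal O(n^b)$ vertices, for an absolute constant $b$. Any $\beta_0>b$ gives the claim.
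\end{proof}

\end{document}
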